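# Dimension-Free Lower Bounds for Low-Rank Matrix Completion: Rate 1/K for AIRLS and K^{-6/5} for Deterministic First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorized matrix completion with a joint column-sparsity regularizer can be solved by the alternating iteratively reweighted least squares algorithm AIRLS-MC. Its known guarantee is that the squared gradient norm falls to $O(1/K)$ within $K$ iterations. We determine how far this can be improved when the constants may not depend on the dimensions. We consider instances whose optimality gap is bounded and on whose initial sublevel set the factors are well conditioned and the residual has bounded spectral norm. First, the rate $1/K$ is attained, with one-column factors and a suitable starting point, by AIRLS-MC and by every method with sufficient decrease. Second, no deterministic method that accesses the data through $K$ rounds of matrix products, and does not end above its initial cost, can guarantee a rate better than $K^{-6/5}$. This holds even if the sampling pattern is known, and uses factors with $O(K^{4/5})$ columns. Third, an accelerated method achieves $K^{-6/5}$ up to a logarithmic factor.

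## 1 Introduction

Matrix factorization is a standard way of completing a large matrix of low rank. Since the rank is rarely known, the factors are given extra columns and a regularizer is left to remove them. Giampouras, Rontogiannis and Koutroumbas [1] penalize the joint norm of each pair of columns and minimize the resulting cost by AIRLS-MC. Following the analysis of softImpute-ALS [2], they prove an $O(1/K)$ rate of convergence to stationarity. Its constants involve the initial gap and the conditioning of the factors, but neither the size of the matrix nor the number of columns.

There are reasons to suspect that this rate is pessimistic. Łojasiewicz-type inequalities give fast local rates for many factorization problems [3], although with constants that depend on the instance. Moreover, for functions with Lipschitz first and third derivatives, Carmon, Duchi, Hinder and Sidford [4] reach an $\varepsilon$-stationary point with $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ evaluations. This corresponds to the rate $K^{-6/5}$ for the squared gradient.

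Lower bounds are available for general functions. Slow examples for steepest descent appear in [5], and long descent paths in [6]. A first-order bound of $\Omega(\varepsilon^{-8/5})$ was proved in [7]. Zhou [8] recently obtained the sharp $\Omega(\varepsilon^{-5/3})$, which has since been extended to randomized methods [9]. These bounds use specially designed functions, and the oracle bounds hide them by a rotation. They do not apply to matrix completion, where the nonlinear part of the cost is known, tied to the coordinates, and specified by a pattern of zeros and ones. Matrix-vector lower bounds for low-rank approximation, such as [10], concern fully observed matrices and approximation error.

In this work we show that *well-conditioned matrix completion has the same deterministic complexity exponent as general smooth nonconvex optimization*, when the number of columns may grow. We also show that *the $1/K$ rate of [1] is the true dimension-free rate of AIRLS-MC*, already for one column. To our knowledge neither statement was known.

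The oracle bound borrows the resisting oracle of [11], the degenerate cubic potential of [7], and the idea from [8] of separating nonlinear variables by long quadratic chains. The new ingredient is a way of producing and hiding the cubic potential using missing entries alone.

Section 2 defines the class of instances and Section 3 the algorithms. Section 4 states the results and describes the hard instances. All proofs are in the Appendix.

## 2 Low-rank matrix completion

Let $\Omega$ be the set of observed entries, $\mathcal P_\Omega$ the sampling operator, and $Y=\mathcal P_\Omega(Y)$ the data. For $x=(U,V)$ with columns $u_c,v_c$, $1\le c\le d$, the cost of [1] is

$$f(x)=\tfrac12\|\mathcal P_\Omega(Y-UV^T)\|_F^2+\lambda\sum_{c=1}^d\nu_c,\qquad \nu_c=\sqrt{\|u_c\|^2+\|v_c\|^2+\eta^2}.$$

Here $\|\cdot\|$ is the Euclidean or spectral norm. With $E=\mathcal P_\Omega(Y-UV^T)$ and $D=\operatorname{diag}(\lambda/\nu_c)$,

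$$\nabla_Uf=-EV+UD,\qquad \nabla_Vf=-E^TU+VD.$$

The substitution
$$(x,Y,\eta,\lambda)\mapsto(tx,\ t^2Y,\ t\eta,\ t^3\lambda)\tag{1}$$
multiplies $f$ by $t^4$. We state the propositions for $\lambda=1$ and any $\eta\in(0,1]$. No constant depends on $\eta$.

An instance consists of $\Omega$, $Y$ and a starting point $x_0$. Let $\mathcal L=\{x:f(x)\le f(x_0)\}$.

*Assumption 1 ($L$-regularity): $f(x_0)-\inf f\le L$, and every $x\in\mathcal L$ satisfies*
$$L^{-1}I\preceq U^TU\preceq LI,\qquad L^{-1}I\preceq V^TV\preceq LI,\qquad \|E\|\le L.$$

*Remark 1:* In [1], the eigenvalue bounds are required only along the iterates. Our hard instances satisfy the stronger Assumption 1, so their difficulty is not caused by ill-conditioned or vanishing columns.

*Lemma 1: For an $L$-regular instance with $\lambda\le1$, there are $r_0,C>0$ depending only on $L$ such that the derivatives of $f$ of orders one to four have norm at most $C$ within Frobenius distance $r_0$ of $\mathcal L$.*

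*Proof:* See Appendix.

## 3 Minimization algorithms

### 3.1 AIRLS-MC and sufficient decrease

AIRLS-MC minimizes the quadratic surrogates of [1], which gives

$$U_{k+1}=U_k-\nabla_Uf(U_k,V_k)H_U^{-1},\qquad V_{k+1}=V_k-\nabla_Vf(U_{k+1},V_k)H_V^{-1}.$$

Here $H_U=V_k^TV_k+D(U_k,V_k)$ and $H_V=U_{k+1}^TU_{k+1}+D(U_{k+1},V_k)$. Progress is measured by

$$\delta_k=\tfrac12\|(U_{k+1}-U_k)H_U^{1/2}\|_F^2+\tfrac12\|(V_{k+1}-V_k)H_V^{1/2}\|_F^2 .$$

Each half-step decreases $f$ by at least the corresponding term of $\delta_k$ [1, Lemma 3]. Consequently
$$\min_{0\le k<K}\delta_k\le\frac{f(x_0)-\inf f}{K}.\tag{2}$$

A sequence has *$\sigma$-sufficient decrease* if
$$f(x_k)-f(x_{k+1})\ge\sigma\|x_{k+1}-x_k\|_F^2\quad\text{for all }k.$$
On $L$-regular instances AIRLS-MC has this property with $\sigma=1/(2L)$.

### 3.2 Deterministic first-order methods

A *$K$-round method* knows $\Omega$, $\lambda$, $\eta$ and $x_0$. In each round it chooses any $U,V$ with $d$ columns and receives $YV$ and $Y^TU$. After $K$ rounds it outputs a point. All its choices are deterministic, and its computation is unrestricted.

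One round determines $\nabla f$, and $f$ up to a fixed additive constant. An iteration of AIRLS-MC takes two rounds. Since the origin is always stationary, the output is required to lie in $\mathcal L$.

## 4 Convergence analysis

### 4.1 The rate of AIRLS-MC

*Proposition 1: There is an absolute constant $L_0$ with the following property. For every $\sigma>0$ and $K\ge1$ there is an $L_0$-regular instance with $d=1$, of size $n\times n$ with $n=O_\sigma(K)$, on which every sequence from $x_0$ with $\sigma$-sufficient decrease satisfies*
$$\min_{0\le k\le K}\|\nabla f(x_k)\|_F^2\ge c_\sigma/K,$$
*where $c_\sigma>0$ depends only on $\sigma$.*

*Corollary 1: On $L$-regular instances, the ratio $\delta_k/\|\nabla f(x_k)\|_F^2$ for AIRLS-MC lies between positive constants depending only on $L$. Hence, on $L_0$-regular instances, (2) is tight up to an absolute constant, even for $d=1$.*

*Proofs:* See Appendix.

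In this instance, every point of $\mathcal L$ is a localized bump on a long cycle. A slight tilt in the data pushes the bump along the cycle, and it must travel a distance of order $\sqrt K$ before the gradient can become small.

### 4.2 The best rate of a deterministic method

The main result of the paper is the following.

*Proposition 2: There are absolute constants $L_1,c>0$ with the following property. For every $K\ge1$ there are $d=O(K^{4/5})$, a pattern $\Omega$ of size polynomial in $K$, and a point $x_0$ such that, for every $K$-round method, some $Y$ gives an $L_1$-regular instance on which the output $x$ satisfies*
$$f(x)>f(x_0)\qquad\text{or}\qquad\|\nabla f(x)\|_F^2\ge cK^{-6/5}.$$

The exponent is sharp, as follows by localizing the algorithm of [4].

*Proposition 3: For every $L$ and $K\ge2$ there is a $K$-round method which, on every $L$-regular instance, outputs $x\in\mathcal L$ with $\|\nabla f(x)\|_F^2\le C_L(\log K/K)^{6/5}$.*

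*Proofs:* See Appendix.

### 4.3 The instance behind Proposition 2

Put $g=1/100$. Choose constants $\kappa,\mu,\theta>0$ in this order, each sufficiently small given the previous ones. Let $w$ be a sufficiently large integer, and set
$$\Lambda=\mu^{-2},\qquad \rho=\frac{\mu^{3/2}}{2w},\qquad d=\lfloor\theta\rho^{-4}\rfloor,\qquad \nu_0=\sqrt{2+\eta^2}.$$

In this subsection $\lambda=\mu\nu_0$; we rescale at the end. In Lemmas 2–5 and their proofs, $C$ and $O(\cdot)$ denote absolute constants, independent of $\kappa,\mu,\theta,w$. Matrix errors $O(\cdot)$ are measured in spectral norm.

**The model.** We first define a small symmetric instance. Its rows and columns are indexed by three groups of nodes, where $1\le b\le d$:

- $\mathcal A$ contains the *anchors* $a_b,s_b$.
- $\mathcal B$ contains $p_b^+,p_b^-$.
- $\mathcal C$ contains $z_b,r_b$ and, for $b<d$, the nodes $y_{b,1},\dots,y_{b,w-1}$.

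Nodes in $\mathcal B\cup\mathcal C$ are called *soft*. The missing entries are those between any $a_b$ and any soft node, together with the matching $\Omega^*$ formed by the pairs $(p_b^+,r_b)$ and their transposes.

Let $N$ have rows $\sqrt{1-\rho^2}\,e_b^T$ at $a_b$ and $\rho e_b^T$ at $s_b$, so that $N^TN=I$. We also write $N$ for this matrix padded with zero rows.

On the soft nodes, let $G=G_1+G_2$ be the positive semidefinite matrix given by the following quadratic forms, in which each coordinate is named after its node:

$$G_1:\ \ \Lambda\sum_b\big[(r_b-z_b)^2+(p_b^+-gz_b)^2+(p_b^-+gz_b)^2\big],$$
$$G_2:\ \ \Lambda w^2\sum_{b<d}\sum_{i=0}^{w-1}(y_{b,i+1}-y_{b,i})^2 .$$

Here $y_{b,0}=\beta z_b$, $y_{b,w}=\beta z_{b+1}$ and $\beta^2=\kappa/(\Lambda w)$. Note that $0\preceq\rho^2G_2\preceq\mu I$.

Let $\mathsf A$ be the adjacency matrix of the path $1,\dots,d$. Let $\Theta$ be diagonal, with entry $1-\kappa\deg(b)$ at $z_b$ and zero elsewhere, where $\deg$ is the degree in this path. Let $\Xi_0$ have rows $e_b^T$ at $p_b^\pm$ and zero rows at the other soft nodes. Then $G\Xi_0=\Lambda\Xi_0$.

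The model data $\hat Y$ is the symmetric matrix whose nonzero blocks, up to transposition, are

$$\hat Y_{\mathcal A,\mathcal A}=(1+\mu)NN^T,\qquad \hat Y_{\rm soft,soft}=(\mu+3\rho^2)I-\rho^2(G+\Theta),$$
$$\hat Y_{{\rm soft},s}=\rho^2(\Lambda\Xi_0+\kappa e_{z_1}e_1^T).$$

It vanishes on the missing entries. Denote the model cost by $\hat f$.

**The full instance.** Let $n_1$ be a large power of two. Keep the anchors as single indices. Replace each pair $p_b^\pm$ by one block $P_b$ of $n_1$ indices, and each node of $\mathcal C$ by a block of $n_1-1$ indices. The groups keep their names.

Label the indices in the block of $r_b$ by the nonconstant rows $\xi\in\{\pm1\}^{P_b}$ of a Sylvester–Hadamard matrix. The symmetric pattern $\Omega$ omits two kinds of entries:

- those between any $a_b$ and any soft index;
- those between index $\xi$ of block $r_b$ and the half of $P_b$ on which $\xi=+1$.

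The starting point is $x_0=(N,N)$.

A *selection* picks one index in each block of $\mathcal C$. The index selected for $r_b$ splits $P_b$ into halves $P_b^\pm$. Let $\Phi$ be the isometry that maps $p_b^\pm$ to the normalized indicator of $P_b^\pm$, and every other node to its own or its selected coordinate vector. The matrix $Y^\circ=\Phi\hat Y\Phi^T$ is supported on $\Omega$, and its cost satisfies $f^\circ(\Phi U,\Phi V)=\hat f(U,V)$.

We call $Y$ *admissible* if, for some selection, $Y-Y^\circ$ is supported on $\Omega\setminus(\mathcal A\times\mathcal A)$ and $\|Y-Y^\circ\|_F\le\rho^4$.

*Lemma 2: If $Y$ is admissible, the instance is $2$-regular. For every $x\in\mathcal L$ there is an orthogonal $\mathsf O$ with $\|U-N\mathsf O\|,\ \|V-N\mathsf O\|\le\mu^2/2$.*

*Lemma 3: Let $Y$ be admissible, $x\in\mathcal L$ and $\|\nabla f(x)\|_F\le\mu^5\rho^3$. Then there is a model matrix $\tilde X$ with*
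$$\|U-\Phi\tilde X\|_F\le\rho^3,\qquad\|\tilde X-N\mathsf O\|\le\mu^2,\qquad\|\nabla\hat f(\tilde X,\tilde X)\|_F\le\mu\rho^3.$$

*Lemma 4: For such an $\tilde X$, let $Z$ be the $d\times d$ matrix formed by its rows $z_1,\dots,z_d$, divided by $\rho$ and multiplied on the right by a suitable orthogonal matrix. Put $h=2+2g^2$ and $m_b=Z_{bb}+g\|Z_{b\cdot}\|^2$. Then*
$$h^2ZZ^TZ+Z-\kappa\mathsf AZ-\operatorname{diag}(m)(I+2gZ)-\kappa e_1e_1^T=O(\mu).\tag{3}$$

*Lemma 5: Every $Z$ satisfying (3) has $\|Z_{d\cdot}\|\ge g/20$.*

*Proofs:* See Appendix.

Thus an approximate stationary point must use the selected index of $z_d$. An adversary can conceal this index for $(d-1)w\asymp\rho^{-5}$ rounds, during which the gradient norm stays at least of order $\rho^3$.

*Remark 2:* The missing entry $(p_b^+,r_b)$ creates the term $-m_b^2$ in the reduced cost, and with it a cubic term. No linear coupling between columns is needed. Row $b$ induces a small entry $Z_{b+1,b}$, and the cubic term then forces row $b+1$ to be large.

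## 5 Conclusion

On regular instances, the dimension-free rate of AIRLS-MC is exactly $1/K$, and the best rate of a deterministic first-order method is $K^{-6/5}$ up to a logarithmic factor. The improvement cannot be obtained by any method with a uniform sufficient-decrease constant.

These are worst-case statements, for constructed patterns and starting points. We have not determined the optimal rate for fixed $d$ or for randomized methods.

## Appendix

### Proof of Lemma 1

For small $r_0$, the norms $\|U\|,\|V\|,\|E\|$ are bounded and all $\nu_c$ are bounded below in the stated region. For a direction $(U',V')$, put $M'=U'V^T+UV'^T$. The second, third and fourth directional derivatives of the loss are
$$\|\mathcal P_\Omega M'\|_F^2-2\langle E,U'V'^T\rangle,\qquad 6\langle\mathcal P_\Omega M',U'V'^T\rangle,\qquad 12\|\mathcal P_\Omega(U'V'^T)\|_F^2 .$$
These are bounded for directions of unit Frobenius norm.

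The regularizer is a sum of terms in disjoint variables, whose derivatives of order $j\ge2$ are $O(\nu_c^{1-j})$. So its derivatives of orders two to four are bounded too.

Finally, a step of length $r_0$ against the gradient at $x\in\mathcal L$ gives $r_0\|\nabla f(x)\|_F\le L+Cr_0^2$. The Hessian bound extends this gradient bound to the whole region. ∎

### Proof of Proposition 1

**The instance.** Let $\ell$ be a large absolute integer. Let $\theta\le1/480$ and integers $q$ and $J\ge32\ell$ be chosen below. Index rows and columns by the cycle $\mathbb Z_{4Jq}$, and let $\operatorname{dist}$ be the cyclic distance divided by $q$. Define
$$\Omega=\{\operatorname{dist}\le1\}\cup\{\operatorname{dist}\ge2\ell\},\qquad B_{ij}=q^{-1}\mathbf 1[\operatorname{dist}(i,j)\le1],$$
$$Y_{ij}=(1+\theta t_i)B_{ij},\qquad t_i=\operatorname{dist}(i,0)/(2J)\in[0,1].$$
Then $\|B\|\le3$ and $\|Y\|\le6$. Up to a constant, $f$ equals
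$$F_\theta(u,v)=-u^TYv+\tfrac12Q+\nu,\qquad Q=\sum_{(i,j)\in\Omega}u_i^2v_j^2,\qquad \nu=\sqrt{\|u\|^2+\|v\|^2+\eta^2}.$$
The untilted function $F_0$ is invariant under the cyclic shift $T$, where $(Tu)_i=u_{i-1}$.

**Regularity.** Let $a_i=|u_i|\sum_jB_{ij}|v_j|$ and $p=\sum_ia_i$. Cauchy–Schwarz gives $\sum_ia_i^2\le3Q/q$. Hence the pairs with $\operatorname{dist}(i,k)\le2\ell+1$ contribute at most $21\ell Q$ to $p^2=\sum_{i,k} a_ia_k$.

For the remaining pairs, $B_{ij}B_{kl}\ne0$ implies $(i,l),(k,j)\in\Omega$. Since $2|u_iv_ju_kv_l|\le u_i^2v_l^2+u_k^2v_j^2$, they contribute at most $9Q$. Thus $p^2\le30\ell Q$, and
$$F_\theta\ge-2p+\tfrac12Q+\nu\ge-2p+\frac{p^2}{60\ell}+\nu\ge-60\ell+\nu .$$
Wherever $F_\theta\le0$ or $F_0\le0$, we therefore have
$$\nu\le60\ell,\qquad p\le120\ell,\qquad Q\le480\ell,\qquad|F_\theta-F_0|\le120\theta\ell.$$

Take $u=v=q^{-1/2}$ on $2\ell q$ consecutive indices and zero elsewhere. Then $u^TBv=Q\ge2\ell$, so $\min F_0\le-\ell+\sqrt{4\ell+1}\le-3\ell/4$.

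Let $x_0$ be a minimizer of $F_0$. Then $F_\theta(x_0)\le-\ell/2$ and $f(x_0)-\inf f\le240\theta\ell$. On $\mathcal L$ we have $u^TYv\ge\ell/2$, and hence
$$u^TBv\ge\ell/4,\qquad\|u\|\|v\|\ge\ell/12,\qquad 1/720\le\|u\|,\|v\|\le60\ell .$$
Also $\|E\|\le6+\sqrt Q$. So the instance is $L_0$-regular, with $L_0$ depending only on $\ell$.

**Centers.** Call $j$ a *center* of $x\in\mathcal L$ if the restriction $u_{\rm out}$ of $u$ to $\{i:\operatorname{dist}(i,j)\ge2\ell\}$ satisfies
$$\|u_{\rm out}\|\|v\|\le22\sqrt\ell.$$
A center exists, by averaging over $j$ with weights $v_j^2$ and using $Q\le480\ell$. For large $\ell$, this inequality implies $\|u_{\rm out}\|\le\|u\|/4$. Consequently, two points of $\mathcal L$ with centers at distance at least $4\ell$ are at least $c_0=1/1440$ apart.

Shift $x_0$ so that $Jq$ is a center of it.

**The gradient is large near the starting position.** Let $x\in\mathcal L$ have a center within distance $J/2$ of $Jq$. Then $t_{i+1}-t_i=1/(2Jq)$ at all indices within distance $2\ell$ of that center, and it equals $\pm1/(2Jq)$ elsewhere. Therefore
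$$f(x)-f(Tx)=\theta\sum_i(t_{i+1}-t_i)u_i(Bv)_i\ge\frac{\theta(\ell/4-132\sqrt\ell)}{2Jq}\ge\frac\theta{Jq}.\tag{4}$$

Suppose that $\|\nabla f(x)\|_F\le1/q$. In the next estimates, constants depend only on $\ell$. Put $P_i=\sum_{j:(i,j)\in\Omega}v_j^2$ and $\bar u_i=(Yv)_i/(P_i+1/\nu)$. The gradient formula gives $\|u-\bar u\|=O(1/q)$.

Since $\|Yv\|_\infty=O(q^{-1/2})$, we get $\|u\|_\infty=O(q^{-1/2})$, and the same holds for $v$. It follows that $|P_i-P_{i-1}|\le4\|v\|_\infty^2=O(1/q)$.

Both $\|(T-I)Y\|$ and $\|(T-I)Y^T\|$ are $O(1/q)$. Hence $\|T\bar u-\bar u\|=O(1/q)$, and likewise for $v$. We conclude that $\|Tx-x\|_F=O(1/q)$.

For large $q$, Taylor's formula and Lemma 1 now give $f(x)-f(Tx)\le C_1/q^2$. This contradicts (4) once we set $J=\lfloor\theta q/(2C_1)\rfloor$. So $\|\nabla f(x)\|_F>1/q$.

**The center moves slowly.** Fix $\theta=\theta(\sigma)$ with $240\theta\ell<\sigma c_0^2$. A sequence with $\sigma$-sufficient decrease then has $\sum_k\|x_{k+1}-x_k\|_F^2<c_0^2$. Thus consecutive centers are less than $4\ell$ apart, and the first $K$ steps have total length less than $c_0\sqrt K$.

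Split the sequence each time its center first reaches distance $4\ell$ from the center at the previous split. Each completed piece has length at least $c_0$ and moves the center by less than $8\ell$. Moving the center by $J/2$ therefore needs length at least $c_0J/(32\ell)$.

Take $q$ to be a sufficiently large multiple of $\lceil\sqrt K\rceil$, depending on $\sigma$, so that $J\ge32\ell\sqrt K$. All of $x_0,\dots,x_K$ then have centers within distance $J/2$ of $Jq$, and hence gradient norm above $1/q$. The matrix size is $4Jq=O_\sigma(K)$. ∎

### Proof of Corollary 1

The points $x_k$ and $(U_{k+1},V_k)$ lie in $\mathcal L$, so the eigenvalues of $H_U$ and $H_V$ are bounded above and below. Thus $\delta_k$ is comparable to
$$\|\nabla_Uf(x_k)\|_F^2+\|\nabla_Vf(U_{k+1},V_k)\|_F^2 .$$
By Lemma 1,
$$\|\nabla_Vf(U_{k+1},V_k)-\nabla_Vf(x_k)\|_F\le C\|U_{k+1}-U_k\|_F\le C'\|\nabla_Uf(x_k)\|_F .$$
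Here we use the Hessian bound for steps shorter than $r_0$ and the gradient bound for longer ones. This proves the first claim. The second follows from Proposition 1 with $\sigma=1/(2L_0)$. ∎

### Proof of Lemma 2

Define $\chi(\gamma)=\nu_0(\sqrt{2\gamma+\eta^2}-\nu_0)$ for $\gamma\ge0$. This function is concave and increasing, and
$$\chi(\gamma)\ge(\gamma-1)-(\gamma-1)^2,\qquad \chi(\gamma)\ge2(\sqrt\gamma-1)\ \text{ for }\gamma\ge1.$$

**A trace inequality.** Let $U_1,V_1$ be $d\times d$, and let $U_2,V_2$ be of equal size with $d$ columns. Suppose $\Gamma\succeq\frac12\sum_{i=1}^2(U_i^TU_i+V_i^TV_i)$. Put
$$\zeta^2=\|U_1V_1^T-I\|_F^2+\|U_2V_2^T\|_F^2,\qquad \tau=\operatorname{tr}U_1V_1^T+\operatorname{tr}U_2V_2^T-d .$$
We claim that
$$\operatorname{tr}\chi(\Gamma)-\tau\ge\max\{0,\ \chi(\|\Gamma\|)-\sqrt2\,\zeta\}-2\zeta^2.\tag{5}$$

Pad $U_2,V_2$ with zeros to at least $d$ rows, and stack the blocks into $\bar U,\bar V$. Let $H$ be the symmetric part of $\bar U\bar V^T$, and let $X=(\bar U+\bar V)/2$. Then $H\preceq XX^T$ and $X^TX\preceq\Gamma$. In particular, $H$ has at most $d$ positive eigenvalues.

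Replace the diagonal blocks of $H$ by $I$ and $0$. This changes $H$ by at most $\zeta$ in Frobenius norm. The eigenvalues of the new matrix are $d$ pairs $\frac12\pm\sqrt{\frac14+c_i^2}$, where the $c_i$ are the singular values of the off-diagonal block, together with zeros.

For $i\le d$, write the sum of the $i$th largest and $i$th smallest eigenvalues of $H$ as $1+\epsilon_i$. The Hoffman–Wielandt inequality gives $\sum_i\epsilon_i^2\le2\zeta^2$. All eigenvalues of $H$ beyond the first $d$ are nonpositive. Hence $\tau\le\sum_i\epsilon_i$, and the $i$th largest eigenvalue $\gamma_i$ of $\Gamma$ is at least $1+\epsilon_i$.

It follows that $\chi(\gamma_i)\ge\epsilon_i-\epsilon_i^2$. For $\epsilon_i<-1$ this uses $\chi\ge-2$. Summing over all $i$, or over $i\ge2$ with the first term kept, gives (5).

**Decomposing the cost.** Put $M=UV^T$, $M_0=NN^T$ and $\alpha=\|\mathcal P_\Omega(M-M_0)\|_F$. Write
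$$Y=M_0+\mu\Sigma+R,\qquad\Sigma=\Phi\operatorname{diag}\big(NN^T,\ I-\rho^2G_2/\mu\big)\Phi^T.$$
The matrix $\Sigma$ is block diagonal with respect to $\mathcal A,\mathcal B,\mathcal C$, and $0\preceq\Sigma\preceq I$. The three diagonal blocks are fully observed.

The remainder satisfies $\|R\|\le C\Lambda\rho^2$ and is the sum of two matrices:

- $3\rho^2$ times a projection that is block diagonal on $\mathcal B$ and $\mathcal C$;
- a matrix supported on $\Omega$, of Frobenius norm at most $C\Lambda\rho^2\sqrt d$.

The blocks of $M$ have rank at most $d$, so their nuclear norms are at most $\sqrt d$ times their Frobenius norms. Therefore
$$\langle R,M-M_0\rangle\le C\Lambda\rho^2\sqrt d\,\alpha\le C\Lambda\sqrt\theta\,\alpha .$$
With $\Gamma=\frac12(U^TU+V^TV)$, expanding the square gives
$$f(x)-f(x_0)\ge\tfrac12\alpha^2-C\Lambda\sqrt\theta\,\alpha+\mu\mathcal R,\qquad \mathcal R=\sum_c\chi(\Gamma_{cc})-\langle\Sigma,M\rangle+d.\tag{6}$$

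Split $\Gamma=\Gamma_{\mathcal A}+\Gamma_{\mathcal B}+\Gamma_{\mathcal C}$ according to the rows. For $\mathcal I\in\{\mathcal B,\mathcal C\}$, set $\Gamma^{\mathcal I}=\Gamma_{\mathcal A}+2\Gamma_{\mathcal I}$. By concavity,
$$\sum_c\chi(\Gamma_{cc})\ge\tfrac12\operatorname{tr}\chi(\Gamma^{\mathcal B})+\tfrac12\operatorname{tr}\chi(\Gamma^{\mathcal C}).$$
Apply (5) to each $\Gamma^{\mathcal I}$, with
$$(U_1,V_1)=(N^TU,N^TV),\qquad(U_2,V_2)=\sqrt2\,\Sigma_{\mathcal I\mathcal I}^{1/2}(U_{\mathcal I},V_{\mathcal I}).$$
In both cases $\zeta\le2\alpha$, and the two values of $\tau$ average to $\langle\Sigma,M\rangle-d$. Hence
$$\mathcal R\ge-8\alpha^2,\qquad \mathcal R\ge\tfrac12\chi(\|\Gamma^{\mathcal I}\|)-\sqrt2\,\alpha-8\alpha^2\quad\text{for both }\mathcal I.$$

**Consequences.** By (6), $f(x_0)-\inf f\le C\Lambda^2\theta$. On $\mathcal L$ we have $\alpha\le C\Lambda\sqrt\theta$ and $\mu\mathcal R\le C\Lambda^2\theta$.

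Write $o(1)$ for quantities that tend to zero with $\theta$, for fixed $\mu$ and uniformly in $w$. Then $\|\Gamma\|\le1+o(1)$ and $U_1V_1^T=I+o(1)$. Thus $V_1=U_1^{-T}+o(1)$, and every singular value $s$ of $U_1$ satisfies $s^2+s^{-2}\le2+o(1)$.

So $U_1$ and $V_1$ are within $o(1)$ of a common orthogonal matrix. The bound on $\Gamma$ then makes the components of $U,V$ orthogonal to $N$ of norm $o(1)$. Finally, $\|E\|\le\mu+\|R\|+\alpha$. Taking $\theta$ small proves the lemma. ∎

### Proof of Lemma 3

Let $\varepsilon=\mu^5\rho^3$. Replacing $Y$ by $Y^\circ$ changes the gradient by $O(\rho^4)$, so $\|\nabla f^\circ(x)\|_F\le2\varepsilon$. We move $x$ three times. Throughout, $D\succeq\frac\mu2I$ and the Hessian is bounded by an absolute constant, by Lemmas 1 and 2.

**Unselected indices.** The data vanish on the unselected indices of $\mathcal C$. If $e$ is the part of $x$ on these indices, then $\langle\nabla f^\circ(x),e\rangle\ge\frac\mu2\|e\|_F^2$. Deleting $e$ therefore moves $x$ by $O(\varepsilon/\mu)$, and the new gradient is $O(\varepsilon/\mu)$.

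**Fluctuations within $P_b^\pm$.** Now write the point as $x'+e$, where $x'$ has its columns in the range of $\Phi$ and $e$ is orthogonal to that range. The pattern is constant on products of supports of columns of $\Phi$. So $\|\mathcal P_\Omega(UV^T)\|_F^2$ is a sum of terms $\operatorname{tr}(U_I^TU_I\,V_J^TV_J)$ over pairs $I,J$ of such supports.

Along $x'+te$, each Gram matrix equals its value at $x'$ plus $t^2$ times a positive semidefinite matrix. The term $\langle Y^\circ,UV^T\rangle$ is constant. The loss is thus nondecreasing for $t\ge0$, and again $\langle\nabla f^\circ,e\rangle\ge\frac\mu2\|e\|_F^2$ at $t=1$. Deleting $e$ gives a model point with gradient $O(\varepsilon/\mu^2)$, at distance $O(\varepsilon/\mu^2)$ from $x$.

**Symmetry.** Write this model point as $U=\tilde X+Q$, $V=\tilde X-Q$, and let $M_a$ be the antisymmetric part of $UV^T$. Since $\hat Y$ and the pattern are symmetric,
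$$\langle\nabla_U\hat f-\nabla_V\hat f,Q\rangle=2\langle Q,QD\rangle+\|\mathcal P_\Omega M_a\|_F^2+2\langle E,QQ^T\rangle .$$
We have $E=(\hat Y-M_0)-\mathcal P_\Omega(UV^T-M_0)$, where $\hat Y-M_0\succeq-C\Lambda\rho^2I$.

In the model, $\mathcal P_\Omega$ deletes a pair of off-diagonal blocks and a matching. It therefore increases spectral norms by a factor of at most three, and $\|\mathcal P_\Omega(UV^T-M_0)\|=O(\mu^2)$. So the right side of the identity is at least $\frac\mu2\|Q\|_F^2$.

It follows that $\|Q\|_F=O(\varepsilon/\mu^3)$. The total displacement and the final gradient are both $O(\mu^2\rho^3)$, which proves the lemma. ∎

### Proof of Lemma 4

Let $A$, $S$ and $X$ be the rows of $\tilde X$ at the anchors, at the nodes $s_b$ and at the soft nodes, respectively. Put $t=\max(\|X\|,\rho)$, so that $\Lambda t\le1$.

**The anchors.** The anchor rows of the gradient give
$$A(A^TA+D)-(1+\mu)NN^TA=\Psi,\qquad\|\Psi\|\le\|S\|t^2+C\Lambda t^3 .$$
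Write $A=N\hat A+A^\perp$ with $N^TA^\perp=0$. Projecting the equation gives
$$\|A^\perp\|\le2\|\Psi\|,\qquad\|A^TA-I+(D-\mu I)\|\le2\|\Psi\| .$$
Since $\|S-\rho\hat A\|\le\|A^\perp\|$, we obtain $\|\Psi\|=O(\Lambda t^3)=O(t^2)$.

The definition of $D$ gives $\|D-\mu I\|\le\mu(\|A^TA-I\|+t^2)$. Therefore
$$A^TA=I+O(t^2),\qquad D=\mu I+O(\mu t^2),\qquad S=\rho\,\mathsf O'+O(\Lambda t^3),$$
where $\mathsf O'$ is the orthogonal polar factor of $\hat A$.

**The soft nodes.** The soft rows of the gradient are
$$X(X^TX+S^TS+D)-\mathcal P_{\Omega^*}(XX^T)X-\hat Y_{\rm soft,soft}X-\hat Y_{{\rm soft},s}S .$$
Replacing $D$ by $\mu I$ and $S$ by $\rho\,\mathsf O'$ changes this by $O(\mu t^3+\Lambda t^5+\Lambda^2\rho^2t^3)=O(\mu t^3)$. With $\Xi=X\mathsf O'^T/\rho$ and $W=\Xi-\Xi_0$, we get
$$\Xi(\Xi^T\Xi-2I)-\mathcal P_{\Omega^*}(\Xi\Xi^T)\Xi+GW+\Theta\Xi-\kappa e_{z_1}e_1^T=O\big(\mu\max(\|\Xi\|,1)^3\big).\tag{7}$$

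Let $\omega=\|W\|$, and test (7) against a top pair of singular vectors of $W$.

- The term $GW$ contributes a nonnegative amount, since $G\succeq0$.
- The term $\Xi\Xi^T\Xi$ contributes at least $\omega^3-C(\omega^2+1)$.
- An off-diagonal entry of $\Xi\Xi^T$ is at most $\frac12\|\Xi\|^2$ in modulus. As $\Omega^*$ is a matching, $\|\mathcal P_{\Omega^*}(\Xi\Xi^T)\Xi\|\le\frac12\|\Xi\|^3$.

Thus $\frac12\omega^3\le C(\omega^2+1)+C\mu\omega^3$, so $\omega=O(1)$. Equation (7) then gives $\|GW\|=O(1)$.

**Elimination.** Let $H$ extend a vector $z\in\mathbb R^d$ to all soft nodes by $r_b=z_b$, $p_b^\pm=\pm gz_b$, and linear interpolation between $y_{b,0}$ and $y_{b,w}$. This is the extension that minimizes the form $G$. Hence $GH$ vanishes off the nodes $z_b$, and on those nodes it equals $\kappa(\operatorname{diag}(\deg)-\mathsf A)$.

The principal submatrix of $G$ on the other nodes is at least $\Lambda I$, because $4w^2\sin^2(\pi/2w)\ge4$. Let $Z$ consist of the rows $z_b$ of $\Xi$. Since $W-HZ$ vanishes on those rows, we get $W-HZ=O(1/\Lambda)$.

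The rows $y_{b,i}$ of $H$ form a matrix of norm at most $\sqrt{2w\beta^2}=O(\mu)$. Let $H_0$ be $H$ with these rows set to zero. Then
$$\Xi=\Xi_0+H_0Z+O(\mu),\qquad H_0^TH_0=hI,\qquad H_0^T\Xi_0=0,\qquad\Xi_0^T\Xi_0=2I .$$

Multiply (7) on the left by $H^T$. Up to $O(\mu)$, the first term becomes $h^2ZZ^TZ$. In the second, the rows $p_b^+$ and $r_b$ are $e_b^T+gZ_{b\cdot}$ and $Z_{b\cdot}$, with inner product $m_b$. This term therefore becomes $-\operatorname{diag}(m)(I+2gZ)$. Finally, $H^T(GW+\Theta\Xi)=(I-\kappa\mathsf A)Z$ exactly. This gives (3). ∎

### Proof of Lemma 5

Put $t=\|Z\|$, and note that $4\le h^2\le5$. Test (3) against a top pair of singular vectors of $Z$. Since $|m_b|\le t+gt^2$,
$$4t^3+t-2\kappa t\le(t+gt^2)(1+2gt)+2\kappa .$$
For small $\kappa$ this implies $t\le2g$.

Let $B=h^2ZZ^T-\kappa\mathsf A-2g\operatorname{diag}(m)$. Then $\|B\|\le25g^2$, and (3) becomes
$$Z=(I+B)^{-1}\big(\operatorname{diag}(m)+\kappa e_1e_1^T\big)+O(\mu).\tag{8}$$
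Call $b$ *active* if $|m_b|>g/10$.

**Inactive rows are very small.** Put $y=\|Z_{b\cdot}\|$. Then $|m_b|\le2y$ and $\|Be_b\|\le14gy+2\kappa$. From $(I+B)^{-1}=I-B+B(I+B)^{-1}B$, the $b$th diagonal entry of $(I+B)^{-1}$ is
$$k_b=1-h^2y^2+2gm_b+\varrho_b,\qquad0\le\varrho_b\le2\|Be_b\|^2\le y^2+16\kappa^2 .$$
Also $k_b\ge\frac12$. Substituting $Z_{bb}=m_b-gy^2$ in the $(b,b)$ entry of (8) gives
$$gy^2+2gm_b^2+\kappa k_b\mathbf 1[b=1]=(h^2y^2-\varrho_b)m_b+O(\mu).$$
If $b$ is inactive, the right side is at most $\frac12gy^2+32\kappa^2y+C\mu$. Taking $\mu\le\kappa^4$ and using $32\kappa^2y\le\frac14gy^2+C\kappa^4$, we obtain
$$\tfrac14gy^2+\tfrac12\kappa\mathbf 1[b=1]\le C\kappa^4 .$$
So $b=1$ is active, and every inactive row has norm $O(\kappa^2)$.

**Activity propagates.** Suppose $b$ is active and $b+1$ is not. By (8), column $b$ of $Z$ equals $\tilde m(e_b+e')+O(\mu)$, where $|\tilde m|\ge g/11$ and $\|e'\|\le1/100$. Hence
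$$|(\mathsf AZ)_{b+1,b}|=|Z_{bb}+Z_{b+2,b}|\ge g/20,$$
where the second summand is absent if $b+1=d$.

On the other hand, the $(b+1,b)$ entry of (3) gives
$$\kappa|(\mathsf AZ)_{b+1,b}|\le C\|Z_{b+1,\cdot}\|+C\mu=O(\kappa^2).$$
This is impossible for small $\kappa$. Thus every index is active, and $\|Z_{d\cdot}\|\ge|m_d|/2\ge g/20$. ∎

### Proof of Proposition 2

Take the least sufficiently large $w$ with $(d-1)w\ge K$. Then $w\asymp K^{1/5}$, $d\asymp K^{4/5}$ and $\rho^3\asymp K^{-3/5}$.

**Levels.** The range of $\Phi$ has an orthonormal basis $(\phi_j)$ consisting of the following vectors.

- Level $0$: the anchor coordinates and the vectors $\mathbf 1_{P_b}/\sqrt{n_1}$. These do not depend on the selection.
- Level $(b-1)w+1$: the selected coordinates of $z_b$ and $r_b$, and the vector $\xi/\sqrt{n_1}$ on $P_b$, where $\xi$ is the index selected for $r_b$.
- Level $(b-1)w+1+i$: the selected coordinate of $y_{b,i}$.

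In this basis $Y^\circ=\sum_{j,l}c_{jl}\phi_j\phi_l^T$, with coefficients independent of the selection. The definition of $\hat Y$ shows that $c_{jl}\ne0$ only if two conditions hold: the levels differ by at most one, and all entries between the blocks containing $\phi_j$ and $\phi_l$ are observed. For the first, note that the terms of $G_1$ link $z_b$ to $p_b^+-p_b^-$ and not to $p_b^++p_b^-$.

**The adversary.** After seeing the query of round $k$, the adversary selects the vectors of level $k$. It treats the output as query $K+1$, and selects all remaining vectors at that point.

When $\phi_j$ is selected, restrict all columns queried so far to its block. Let $\tilde\phi_j$ be the projection of $\phi_j$ onto the orthogonal complement of these restrictions within the block. At level $0$, put $\tilde\phi_j=\phi_j$.

There are at most $2d(K+1)$ such columns, and each $\phi_j$ of positive level has $n_1-1$ orthonormal candidates. By averaging, the selection can be made so that
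$$\|\tilde\phi_j-\phi_j\|^2\le\frac{4d(K+1)}{n_1-1}.$$
This includes the two vectors determined by a common $\xi$, for which we average the sum of the two errors.

Define $Y=\sum_{j,l} c_{jl}\tilde\phi_j\tilde\phi_l^T$. For a sufficiently large $n_1$, polynomial in $K$, all $\|\tilde\phi_j-\phi_j\|$ are at most $\rho^3$ and $\|Y-Y^\circ\|_F\le\rho^4$. Each $\tilde\phi_j$ stays in its block, so $Y$ is admissible.

The query of round $k$ is orthogonal to every $\tilde\phi_l$ of level at least $k$. Its product with $Y=Y^T$ therefore involves only vectors of level at most $k$, which are already fixed. So the adversary can answer every query consistently with the final $Y$.

**The output.** Suppose the output satisfies $x\in\mathcal L$ and $\|\nabla f(x)\|_F\le\mu^5\rho^3$. By Lemmas 3–5, the selected row $z_d$ of $U$ has norm at least $g\rho/20-\rho^3$.

However, the level of $z_d$ is at least $K+1$, so $U^T\tilde\phi_{z_d}=0$. The same row thus has norm at most $\rho^3\|U\|\le2\rho^3$, which is a contradiction.

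**Rescaling.** Given $\eta\in(0,1]$, choose $t\in[1,\mu^{-1/3}]$ with $t^3\mu\sqrt{2+\eta^2/t^2}=1$. Carry out the construction with $\eta/t$ in place of $\eta$, and apply (1). This gives $\lambda=1$ and changes the regularity constant and the gradient bound only by absolute factors. ∎

### Proof of Proposition 3

We use the following result [4, Lemma 7 and Theorem 2, with its proof]. Let $\tilde f$ have a bounded initial gap, and let its gradient and third derivative be Lipschitz with bounded constants. For small $\varepsilon$, a deterministic method produces iterates with nonincreasing values and stops at one with $\|\nabla\tilde f\|\le\varepsilon$. Each iterate costs $O(\varepsilon^{-1/3}\log(1/\varepsilon))$ evaluations of $\tilde f$ and $\nabla\tilde f$. Each iterate except the last decreases $\tilde f$ by $\Omega(\varepsilon^{4/3})$.

Take a smooth function $\psi$ with values in $[0,1]$, equal to $1$ on $[0,r_0^2/4]$ and to $0$ on $[r_0^2,\infty)$. Put $\pi(z)=\psi(\|z\|_F^2)\,z$. Given $\bar x\in\mathcal L$, initially $\bar x=x_0$, run the method from $z=0$ on
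$$\tilde f(z)=f(\bar x+\pi(z))+\varepsilon\|z\|_F^2 .$$
By Lemma 1, this function meets the hypotheses with constants depending only on $L$.

Let $z$ be the result and $x'=\bar x+\pi(z)$. Then $f(x')\le f(\bar x)-\varepsilon\|z\|_F^2$, so $x'\in\mathcal L$. If $\|z\|_F\le r_0/2$, then $\|\nabla f(x')\|_F\le(1+r_0)\varepsilon$, and we stop. Otherwise $f$ has decreased by at least $\varepsilon r_0^2/4$, and we restart with $\bar x=x'$.

There are $O(1/\varepsilon)$ runs. The decrease of $\tilde f$ in a run is at most $f(\bar x)-f(x')$, and these amounts sum to at most $L$. Hence there are $O(\varepsilon^{-4/3})$ iterates in total, and $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ rounds.

For large $K$, take $\varepsilon$ to be a suitable multiple of $(\log K/K)^{3/5}$. For the remaining $K$, output $x_0$ and use the gradient bound of Lemma 1. ∎
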